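\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\Pc}{\mathcal{P}_c}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Subordination beyond Free Convolution:\\ the Affine and Projective Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subordination maps of free additive convolution are homomorphisms. We find all commutative and associative convolutions of compactly supported probability measures on $\R$ that have subordination maps with this property, assuming that $\delta_0$ is neutral, that point masses add, and that moments are given by universal homogeneous polynomials. There are exactly three: free convolution and two new ones. If $F_\mu$ is the reciprocal Cauchy transform, the new convolutions are linearized by the mean together with $\log (F_\mu^{-1})'$ and with the Schwarzian derivative of $F_\mu^{-1}$, respectively. Positivity of the last one is proved by uniformizing a fibre product and applying a comparison argument to the Liouville equation. We also describe the compactly supported infinitely divisible laws and prove central limit theorems. In the Schwarzian case the central limit law is the uniform distribution.
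\end{abstract}

Mathematics Subject Classification 2020: 46L54, 46L53, 30F45, 17B66

Keywords: Subordination, monotone convolution, Schwarzian derivative, Liouville equation

\tableofcontents

\section{Introduction}

In \cite{AH16}, Arizmendi and Hasebe studied the maps $\A_\sigma$ defined by
\begin{equation}\label{sub}
\sigma\boxplus\mu=\sigma\rhd\A_\sigma(\mu),
\end{equation}
where $\boxplus$ is free convolution and $\rhd$ is monotone convolution. Monotone convolution corresponds to composition of reciprocal Cauchy transforms, so the existence of the probability measure $\A_\sigma(\mu)$ is the subordination theorem of Voiculescu and Biane \cite{V93,B98}; see also \cite{BB07,L07}. Theorem 1.3 of \cite{AH16} gives the identities
\begin{equation}\label{AH}
\A_\sigma(\mu_1\boxplus\mu_2)=\A_\sigma(\mu_1)\boxplus\A_\sigma(\mu_2),\qquad
\A_{\sigma_1}\circ\A_{\sigma_2}=\A_{\sigma_2\rhd\sigma_1}.
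\end{equation}
The first one also appears in the work of Nica \cite{N09}, and an algebraic treatment of subordination is given in \cite{EP19}. The multiplicative versions of \eqref{AH} explain why the Belinschi--Nica maps form a semigroup of homomorphisms \cite{AH16,AHK25}.

Subordination is usually regarded as a special feature of freeness. Here we ask whether \eqref{sub} and \eqref{AH} characterize free convolution. Let $\Pc$ be the set of compactly supported probability measures on $\R$, and let $m_n(\mu)$ be the $n$-th moment of $\mu$.

\begin{definition}\label{def}
A commutative and associative operation $\star$ on $\Pc$ with neutral element $\delta_0$ is a \emph{convolution with homomorphic subordination} if the following hold.
\begin{enumerate}[\rm(S1)]
\item $\delta_a\star\delta_b=\delta_{a+b}$ for $a,b\in\R$.
\item For each $n$, the moment $m_n(\mu\star\nu)$ is a fixed polynomial in the moments of $\mu$ and $\nu$, homogeneous of degree $n$ when $m_i$ is given degree $i$.
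\item For $\sigma,\mu\in\Pc$ there is $\A_\sigma(\mu)\in\Pc$, necessarily unique, with $\sigma\star\mu=\sigma\rhd\A_\sigma(\mu)$.
\item $\A_\sigma(\mu_1\star\mu_2)=\A_\sigma(\mu_1)\star\A_\sigma(\mu_2)$ for $\sigma,\mu_1,\mu_2\in\Pc$.
\end{enumerate}
\end{definition}

Free convolution turns out not to be the only example. Let $F_\mu$ be the reciprocal Cauchy transform of $\mu\in\Pc$ and let $F_\mu^{-1}$ be its inverse near $\infty$. Free convolution adds the functions $F_\mu^{-1}(z)-z$. We may instead add the logarithms of the derivatives of $F_\mu^{-1}$, or their Schwarzian derivatives, where
\[
S(f)=\frac{f'''}{f'}-\frac32\left(\frac{f''}{f'}\right)^2 .
\]

\begin{theorem}\label{thm1}
For $\mu,\nu\in\Pc$ there are unique measures $\mu\boxplus_2\nu$ and $\mu\boxplus_4\nu$ in $\Pc$, both with mean $m_1(\mu)+m_1(\nu)$, such that near $\infty$
\begin{align}
(F_{\mu\boxplus_2\nu}^{-1})'&=(F_\mu^{-1})'\,(F_\nu^{-1})',\label{aff}\\
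S(F_{\mu\boxplus_4\nu}^{-1})&=S(F_\mu^{-1})+S(F_\nu^{-1}).\label{proj}
\end{align}
Both $\boxplus_2$ and $\boxplus_4$ are convolutions with homomorphic subordination. For each of them, $\A_{\sigma_1}\circ\A_{\sigma_2}=\A_{\sigma_2\rhd\sigma_1}$.
\end{theorem}

We call $\boxplus_2$ the \emph{affine convolution} and $\boxplus_4$ the \emph{projective convolution}, because $(\log f')'$ and $S(f)$ vanish exactly for affine and for M\"obius maps, respectively. We also write $\boxplus_1=\boxplus$. The index is the exponent in the L\'evy--Khintchine formula \eqref{LK} below. These three examples are the complete answer.

\begin{theorem}\label{thm2}
The convolutions with homomorphic subordination on $\Pc$ are exactly $\boxplus_1$, $\boxplus_2$ and $\boxplus_4$, and these are distinct.
\end{theorem}

The new convolutions have a harmonic analysis of their own. Put
\begin{equation}\label{Cd}
C^{(1)}_\mu(z)=F_\mu^{-1}(z)-z-m_1(\mu),\qquad C^{(2)}_\mu=-\log(F_\mu^{-1})',\qquad C^{(4)}_\mu=-\tfrac16S(F_\mu^{-1}),
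\end{equation}
and let $\D_a$ denote dilation by $a$.

\begin{theorem}\label{thm3}
Let $d\in\{2,4\}$ and $\mu\in\Pc$.
\begin{enumerate}[\rm(1)]
\item The measure $\mu$ is infinitely divisible in $(\Pc,\boxplus_d)$ if and only if
\begin{equation}\label{LK}
C^{(d)}_\mu(z)=\int_\R\frac{\rho(dx)}{(z-x)^d}
\end{equation}
for a compactly supported finite positive measure $\rho$.
\item If $\mu$ has mean $0$ and variance $1$, then $\D_{1/\sqrt N}(\mu^{\boxplus_dN})$ converges weakly to the centered law $\gamma_d$ with $C^{(d)}_{\gamma_d}(z)=z^{-d}$. The law $\gamma_4$ is uniform on $[-\sqrt3,\sqrt3]$.
\item The semigroup $(\Pc,\boxplus_d)$ is not isomorphic to $\Pc$ equipped with the classical, free or Boolean convolution.
\end{enumerate}
\end{theorem}

Let us compare these results with earlier work. Speicher \cite{S97} and Muraki \cite{M03} classified notions of independence, that is, rules for all mixed moments. Definition \ref{def} concerns only the convolution, and the two new operations are not on their lists. Other convolutions can be obtained by conjugating a known one with a bijection of $\Pc$, as in \cite{BW01}. By Theorem \ref{thm3}(3), ours do not arise in this way from the classical, free or Boolean convolution. When a convolution is defined by prescribing its cumulants, the difficulty is positivity. It fails for Nica's $q$-convolution \cite{O05}, and for the convolutions defined by generalized Markov--Krein transforms it was proved only recently \cite{Me26}.

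Positivity is also the main point of Theorem \ref{thm1}. The affine case follows from an iteration modelled on that of Belinschi and Bercovici \cite{BB07}. The projective case needs another method. For generic finitely supported measures we uniformize the curve $F_\mu(p)=F_\nu(q)$ and obtain self-maps $A,B,W$ of the upper half-plane with $W=F_\mu\circ A=F_\nu\circ B$. We then show that $S(W)-S(A)-S(B)$ has the form of the right-hand side of \eqref{LK} with $d=4$. It follows that $F_{\mu\boxplus_4\nu}=W\circ F_\tau$ for an infinitely divisible law $\tau$.

On the algebraic side, (S3) and (S4) lead to a brace in the sense of Rump \cite{R07}, and hence to a graded left-symmetric structure on the positive part of the Witt algebra. Such structures on the full Witt algebra are studied in \cite{C04,KCB11}, and related modules over the positive part in \cite{Mi17}. We solve the case that we need directly, using positivity to remove the extra solutions.

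We treat only compactly supported measures. We do not know an operator model or a random matrix model for $\boxplus_2$ or $\boxplus_4$.

Section \ref{sec2} sets up the three transforms and the cones that they preserve. Theorem \ref{thm1} is proved in Section \ref{sec3} and Theorem \ref{thm2} in Section \ref{sec4}. Section \ref{sec5} contains examples, including analogues of the complex Burgers equation, and the proof of Theorem \ref{thm3}.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

\begin{enumerate}[\rm(1)]
\item $\C^+$ is the upper half-plane, $\widehat\C$ is the Riemann sphere and $\Rh=\R\cup\{\infty\}$.
\item For a finite measure $\rho$ we put $G_\rho(z)=\int(z-x)^{-1}\rho(dx)$. For $\mu\in\Pc$ we put $F_\mu=1/G_\mu$. Monotone convolution is defined by $F_{\mu\rhd\nu}=F_\mu\circ F_\nu$.
\item $\K_d$ is the cone of functions $\int(z-x)^{-d}\rho(dx)$, where $\rho\geq0$ is a finite measure on $\R$ with compact support. We identify these functions with their expansions at $\infty$.
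\item $\G$ is the group, under composition, of formal series
\[
F(z)=z-\sum_{n\geq1}b_n(F)z^{1-n},\qquad b_n(F)\in\R .
\]
A series is \emph{convergent} if it converges for large $|z|$. We give $b_n$ degree $n$.
\item $\G_+=\{F_\mu:\mu\in\Pc\}$. This is a subsemigroup of $\G$, and we often identify $\mu$ with $F_\mu$.
\item A \emph{coordinate system} on $\G$ is a sequence $c=(c_n)_{n\geq1}$ in which $c_n-b_n$ is a homogeneous polynomial of degree $n$ in $b_1,\dots,b_{n-1}$. It is a bijection $\G\to\R^{\mathbb N}$. The moments form a coordinate system; $b_1$ is the mean and $b_2$ is the variance.
\end{enumerate}

\subsection{Reciprocal Cauchy transforms}

The following is a standard consequence of the Nevanlinna representation and Hamburger's theorem; see \cite{A65,Ma92}.

\begin{lemma}\label{crit}
For $F\in\G$ the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $F\in\G_+$;
\item $z-b_1(F)-F(z)\in\K_1$;
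\item $F$ is convergent and extends to an analytic self-map of $\C^+$;
\item $F$ is convergent and the Hankel matrix $(b_{i+j+2}(F))_{i,j\geq0}$ is positive semidefinite.
\end{enumerate}
In particular, a convergent series that is a coefficientwise limit of elements of $\G_+$ belongs to $\G_+$.
\end{lemma}

\subsection{Three cocycles}\label{cocycles}

Let $d\in\{1,2,4\}$. Formula \eqref{Cd}, with $b_1$ in place of $m_1$, defines a formal series $C^{(d)}_F$ for every $F\in\G$. Put $\kappa_1=b_1$ and
\[
C^{(d)}_F(z)=\sum_{n\geq2}\binom{n+d-3}{d-1}\kappa_n(F)\,z^{2-n-d}.
\]
Up to terms that are at least quadratic in the $b_n$, we have $F^{-1}(z)=z+\sum b_nz^{1-n}$. Hence $(\kappa_n)$ is a coordinate system, depending on $d$. The normalization is such that \eqref{LK} means $\kappa_{n+2}(\mu)=\int x^n\rho(dx)$ for $n\geq0$.

The series $F$ is convergent if and only if $C_F^{(d)}$ is. This is clear for $d=1,2$. For $d=4$, the series $f(\zeta)=1/F^{-1}(1/\zeta)$ satisfies $S(f)(\zeta)=-6\zeta^{-4}C^{(4)}_F(1/\zeta)$, which is a nonsingular differential equation at $\zeta=0$.

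For $H\in\G$ define the pullback of a series $C$ by
\[
H^*C=C\circ H\quad(d=1,2),\qquad H^*C=(C\circ H)\,(H')^2\quad(d=4).
\]
Then $(H_1\circ H_2)^*=H_2^*H_1^*$. The chain rule and the identity $S(f\circ g)=(S(f)\circ g)(g')^2+S(g)$ give
\begin{equation}\label{cocycle}
C^{(d)}_{F\circ H}=C^{(d)}_F+(F^{-1})^*C^{(d)}_H,\qquad b_1(F\circ H)=b_1(F)+b_1(H).
\end{equation}

Define $F\boxplus_dH\in\G$ by adding the coordinates $\kappa_n$, and put $\A_F(H)=F^{-1}\circ(F\boxplus_dH)$. By \eqref{cocycle},
\begin{equation}\label{pull}
C^{(d)}_{\A_F(H)}=F^*C^{(d)}_H,\qquad b_1(\A_F(H))=b_1(H).
\end{equation}
Thus $\boxplus_d$ is a commutative group law on $\G$ that satisfies (S1), (S2), (S4) and $\A_{F_1}\circ\A_{F_2}=\A_{F_2\circ F_1}$. Since $F_\mu\boxplus_dF_\nu=F_\mu\circ\A_{F_\mu}(F_\nu)$, Theorem \ref{thm1} reduces to the assertion
\begin{equation}\label{goal}
\A_{F_\mu}(F_\nu)\in\G_+\qquad\text{for all }\mu,\nu\in\Pc,\quad d=2,4 .
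\end{equation}
The series in \eqref{goal} is convergent. For $d=1$, \eqref{goal} is the subordination theorem for free convolution.

\subsection{Three cones}

Let $\beta_{p,p}$ be the beta distribution with density proportional to $t^{p-1}(1-t)^{p-1}$ on $(0,1)$. We use the classical formula
\begin{equation}\label{beta}
\frac1{(z-x)^p(z-x')^p}=\int_0^1\frac{\beta_{p,p}(dt)}{(z-tx-(1-t)x')^{2p}},\qquad p=1,2 .
\end{equation}

\begin{lemma}\label{cone}
If $H\in\G_+$ and $d\in\{1,2,4\}$, then $H^*\K_d\subset\K_d$.
\end{lemma}

\begin{proof}
For $x\in\R$ the function $G=1/(H-x)$ is the Cauchy transform of a probability measure. This measure depends continuously on $x$, and its support stays bounded when $x$ does. The pullback of $(z-x)^{-d}$ equals $G$, $G^2$ and $(G')^2$ for $d=1,2$ and $4$, respectively. Now apply \eqref{beta} and integrate over $x$.
\end{proof}

\begin{lemma}\label{ID}
If $F\in\G$ and $C^{(d)}_F\in\K_d$, then $F\in\G_+$.
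\end{lemma}

\begin{proof}
Replacing $F(z)$ by $F(z+b_1(F))$, we may assume that $b_1(F)=0$. Put $R=C_F^{(d)}$. Fix $N\geq1$ and define $H_0,\dots,H_N\in\G_+$ as follows. Let $H_0(z)=z$. Given $H_j$, use Lemma \ref{cone} to write $H_j^*R=\int(z-x)^{-d}\rho_j(dx)$, and set
\[
E_j(z)=z-N^{-1}G_{\rho_j}(z),\qquad H_{j+1}=H_j\circ E_j .
\]
The part of $C^{(d)}_{E_j}$ that is linear in $N^{-1}\rho_j$ is $N^{-1}H_j^*R$. So \eqref{cocycle} gives
\[
\kappa_n(H_{j+1})=\kappa_n(H_j)+N^{-1}\kappa_n(F)+N^{-2}P_n ,
\]
where $P_n$ is a fixed polynomial in $N^{-1}$, the $\kappa_i(F)$ and the $\kappa_i(H_j)$. It is homogeneous of degree $n$ in the last two sets of variables, and each of its monomials contains some $\kappa_i(F)$. Hence it involves $\kappa_i(H_j)$ only for $i<n$.

By induction on $n$, the numbers $\kappa_n(H_j)$ are bounded uniformly in $N$ and $j\leq N$, and $\kappa_n(H_N)=\kappa_n(F)+O(N^{-1})$. Since $F$ is convergent, Lemma \ref{crit} applies.
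\end{proof}

\section{The main results: Existence}\label{sec3}

\subsection{Proof of Theorem \ref{thm1}: affine case}

Let $F=F_\mu\boxplus_2F_\nu$, $\omega_1=F_\mu^{-1}\circ F$ and $\omega_2=F_\nu^{-1}\circ F$. By \eqref{aff},
\begin{equation}\label{ham}
\omega_1'=\frac{(F_\mu^{-1})'\circ F}{(F^{-1})'\circ F}=\frac1{(F_\nu^{-1})'\circ F}=F_\nu'\circ\omega_2,
\qquad\text{and likewise}\qquad \omega_2'=F_\mu'\circ\omega_1 .
\end{equation}
For $H\in\G$ define $T_\nu H\in\G$ by $(T_\nu H)'=F_\nu'\circ H$ and $b_1(T_\nu H)=m_1(\nu)$. Define $T_\mu$ in the same way. Then \eqref{ham} shows that $\omega_1=T_\nu T_\mu\omega_1$.

We have $F_\nu'-1\in\K_2$. If $H\in\G_+$, then Lemma \ref{cone} gives $(T_\nu H)'-1\in\K_2$, and so $T_\nu H\in\G_+$. Thus both $T_\mu$ and $T_\nu$ preserve $\G_+$. Moreover, $b_n(T_\mu H)$ and $b_n(T_\nu H)$ depend only on the $b_i(H)$ with $i\leq n-2$. Therefore the iterates $(T_\nu T_\mu)^N(z)\in\G_+$ converge coefficientwise to $\omega_1$. By Lemma \ref{crit}, $\omega_1\in\G_+$. This is \eqref{goal} for $d=2$. \qed

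\subsection{An inequality for Schwarzian derivatives}

In the rest of this section we write $z=x+iy$. For a nonconstant analytic map $H\colon\C^+\to\C^+$ put
\[
u_H(z)=\log\frac{\im H(z)}{y\,|H'(z)|}.
\]
By the Schwarz--Pick lemma, $u_H$ takes values in $[0,\infty]$. If $M$ is an automorphism of $\C^+$, then $u_{M\circ H}=u_H$ and $u_{H\circ M}=u_H\circ M$. The metric $|H'||dz|/\im H$ has curvature $-1$. So, away from the zeros of $H'$, the function $u=u_H$ solves the Liouville equation
\begin{equation}\label{liou}
y^2\Delta u=h(u),\qquad h(t)=1-e^{-2t}.
\end{equation}
The function $h$ is increasing, and it is subadditive on $[0,\infty)$. Let $P(t)=t-\frac12h(t)$, so that $P'=h$ and $P(0)=0$.

We say that $H$ is \emph{regular} at $\xi\in\Rh$ if it extends to an injective meromorphic function near $\xi$ that maps points of $\Rh$ into $\Rh$. In that case $u_H$ extends real analytically near $\xi$, is invariant under $z\mapsto\bar z$, and vanishes on $\Rh$. We say that $H$ is \emph{admissible} if it is regular at $0$ and $\infty$ and $H'$ has no zero on $i(0,\infty)$. For such a map, $S(H)$ is analytic at $0$ and is $O(z^{-4})$ at $\infty$, so we can define
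\[
I(H)=\int_0^\infty\re S(H)(iy)\,dy .
\]

\begin{proposition}\label{key}
Let $A,B,W$ be admissible. Suppose that $W'/(A'B')$ has neither zeros nor poles in $\C^+$, and that $u_W\geq u_A+u_B$. Then
\[
I(W)\geq I(A)+I(B).
\]
\end{proposition}

One may think of $u_H$ as a screened potential and of $I(H)$ as the force between the charges on the two sides of the imaginary axis. Computing such a force as a flux through a separating plane is familiar in Poisson--Boltzmann theory \cite{Ne99}. The use of the Liouville equation to study critical points of self-maps goes back to Heins \cite{H62}.

\begin{proof}
Let $Q=\{x>0,\,y>0\}$, $Q'=\{x\geq0,\,y>0\}$ and $\Theta(z)=y^2\min\{1,|z|^{-4}\}$. Note that $\Theta(z)\to0$ as $z$ approaches $\Rh$. The minimum principle for superharmonic functions therefore gives the following statement.

\begin{quote}
(MP) Let $f\colon Q'\to(-\infty,\infty]$ be continuous, with $f\geq0$ on $\{x=0\}$ and $f\geq-K\Theta$ for some constant $K$. If $f$ is smooth and $\Delta f\leq0$ on $Q\cap\{f<0\}$, then $f\geq0$.
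\end{quote}

In Steps 1--3, $H$ is any admissible map and $u=u_H$.

\medskip
\emph{Step 1: an energy formula.} Regularity at $0$ and $\infty$ gives
\begin{equation}\label{data}
|y^j\partial_y^ju(iy)|\leq K_j\min\{y^2,y^{-2}\}=K_j\Theta(iy),\qquad j\geq0,
\end{equation}
and also $y|u_x(iy)|\leq K\Theta(iy)$. For $\ell=\log(|H'|/\im H)=-u-\log y$ we have $S(H)=2(\ell_{zz}-\ell_z^2)$. Hence
\[
S(H)=-2\Big(u_{zz}+u_z^2-\frac iyu_z\Big),\qquad
\re S(H)=\frac{u_{yy}-u_{xx}}2+\frac{u_y^2-u_x^2}2+\frac{u_y}y .
\]
Eliminating $u_{xx}$ by \eqref{liou}, we obtain
\[
\re S(H)=\partial_y\Big(u_y+\frac uy\Big)+\frac{u_y^2-u_x^2}2+\frac{P(u)}{y^2}.
\]
By \eqref{data}, the first term has integral zero over the imaginary axis. Thus
\begin{equation}\label{energy}
I(H)=\mathcal E(u;0),\qquad\text{where}\quad
\mathcal E(f;x)=\int_0^\infty\Big(\frac{f_y^2-f_x^2}2+\frac{P(f)}{y^2}\Big)(x+iy)\,dy .
\end{equation}

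\medskip
\emph{Step 2: a comparison solution.} We claim that there is a solution $v=v_H\in C^2(Q')$ of \eqref{liou} such that $v=u$ on $\{x=0\}$, $v\geq0$, and
\begin{equation}\label{est}
v+y|\nabla v|+y^2|\nabla^2v|\leq K\Theta\qquad\text{on }Q'.
\end{equation}
Let $\Phi(t)=\log\big(\sinh(Nt)/(Nt)\big)$. Then $t^2\Phi''=h(\Phi)$, so $\Phi(y)$ solves \eqref{liou}. The equation is invariant under $z\mapsto-1/z$, so $\Phi(y/|z|^2)$ solves it too. We have
\[
\log(1+N^2t^2/6)\leq\Phi(t)\leq N^2t^2/6 .
\]
By \eqref{data}, we can fix $N$ so large that $u(iy)\leq\min\{\Phi(y),\Phi(1/y)\}$ for all $y>0$.

On the rectangle $(0,n)\times(1/n,n)$, solve \eqref{liou} with the boundary values $\min\{u(iy),\Phi(y/|z|^2)\}$. A solution $v_n$ exists because $0$ is a subsolution and $\Phi(y)$ is a supersolution. Since $h$ is increasing, the comparison principle gives
\[
0\leq v_n\leq\min\{\Phi(y),\Phi(y/|z|^2)\}\leq N^2\Theta/6 .
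\]
Now take $z_0\in Q'$, and rescale the set $Q'\cap\{|z-z_0|<\frac12\im z_0\}$ by the factor $1/\im z_0$. The equation is unchanged, $\Theta$ varies by a bounded factor on this set, and $h$ is Lipschitz on $[0,\infty)$ with $h(0)=0$. Apply the $W^{2,p}$ estimates and then the Schauder estimates, in the interior and at a flat boundary \cite[Chapters 6 and 9]{GT}. Together with \eqref{data}, they bound the rescaled $C^{2,\alpha}$ norm of $v_n$ on the concentric set of half the radius by $K\Theta(z_0)$. This holds for all large $n$, with $K$ independent of $n$ and $z_0$. A subsequence of $(v_n)$ therefore converges to a solution $v$ with the claimed properties.

\medskip
\emph{Step 3: factorization of $I(H)$.} The bounds \eqref{est} allow us to differentiate under the integral sign. By \eqref{liou},
\[
\frac d{dx}\mathcal E(v;x)=\int_0^\infty(v_yv_{xy}+v_xv_{yy})\,dy=\big[v_xv_y\big]_{y=0}^{y=\infty}=0 .
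\]
They also give $|\mathcal E(v;x)|\leq K\int_0^\infty\Theta^2y^{-2}\,dy$, which tends to $0$ as $x\to\infty$. Hence $\mathcal E(v;0)=0$. Define
\[
k_H^\pm(x+iy)=u(\pm x+iy)-v(x+iy)\quad\text{on }Q',\qquad
n_H^\pm(y)=\partial_xk_H^\pm(iy)=(\pm u_x-v_x)(iy).
\]
Since $u=v$ on the imaginary axis, \eqref{energy} yields
\begin{equation}\label{factor}
I(H)=\mathcal E(u;0)-\mathcal E(v;0)=\frac12\int_0^\infty(v_x^2-u_x^2)(iy)\,dy=\frac12\int_0^\infty n_H^+\,n_H^-\,dy .
\end{equation}
Wherever $k_H^\pm$ is finite, it satisfies
\begin{equation}\label{keq}
y^2\Delta k_H^\pm=h(v_H+k_H^\pm)-h(v_H)=e^{-2v_H}h(k_H^\pm).
\end{equation}
Moreover $k_H^\pm\geq-v_H$, and $k_H^\pm=0$ on $\{x=0\}$. By (MP) we get $k_H^\pm\geq0$, and so $n_H^\pm\geq0$.

\medskip
\emph{Step 4: superadditivity.} On the imaginary axis, $v_W=u_W\geq u_A=v_A$. Applying (MP) to $v_W-v_A$ gives $v_W\geq v_A$. In the same way $v_W\geq v_B$.

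By hypothesis, $\chi=u_W-u_A-u_B$ extends to a smooth nonnegative function on $\C^+$, because the logarithmic singularities cancel. Fix a sign, drop it from the notation for $k$, and consider
\[
f=k_W-k_A-k_B=\chi(\pm x+iy)-v_W+v_A+v_B .
\]
This function is smooth in $Q$, vanishes on $\{x=0\}$ and satisfies $f\geq-v_W\geq-K\Theta$. Take a point where $f<0$ and $k_W$ is finite. There $k_W<k_A+k_B$, and \eqref{keq} gives
\begin{align*}
y^2\Delta f&=e^{-2v_W}h(k_W)-e^{-2v_A}h(k_A)-e^{-2v_B}h(k_B)\\
&\leq e^{-2v_W}\big(h(k_A+k_B)-h(k_A)-h(k_B)\big)\leq0 .
\end{align*}
The points where $k_W=\infty$ are isolated, so $\Delta f\leq0$ on all of $\{f<0\}$. By (MP), $f\geq0$. Differentiating at $x=0$ gives
\[
n_W^\pm\geq n_A^\pm+n_B^\pm .
\]
All these functions are nonnegative, so $n_W^+n_W^-\geq n_A^+n_A^-+n_B^+n_B^-$. The proposition follows from \eqref{factor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}: projective case}

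We prove \eqref{goal} for $d=4$, and write $C_F$ for $C_F^{(4)}$.

\medskip
\emph{Step 1: reduction.} If $\mu$ is finitely supported, then $F_\mu$ is a rational map that preserves $\Rh$ and each of the two half-planes, and has no critical point on $\Rh$. In particular, its critical values are finite and nonreal.

Every measure in $\Pc$ is a limit in moments of finitely supported ones. We may also replace $F_\nu$ by $F_\nu-\varepsilon\in\G_+$ for small real $\varepsilon$. The coefficients of $\A_{F_\mu}(F_\nu)$ are polynomials in the moments. By Lemma \ref{crit}, it therefore suffices to treat finitely supported $\mu,\nu$ such that $F_\mu$ and $F_\nu$ have no common critical value.

\medskip
\emph{Step 2: uniformization.} Let
\[
Y=\{(p,q)\in\widehat\C\times\widehat\C:F_\mu(p)=F_\nu(q)\},\qquad w=F_\mu(p)=F_\nu(q).
\]
At each point of $Y$, at least one of $F_\mu$ and $F_\nu$ is unramified. If $F_\nu$ is, then $p$ is a local coordinate on $Y$, and $q$ and $w$ have the same ramification index. The other case is symmetric. So $Y$ is a compact complex manifold of dimension one. Over $\Rh$, all three maps $p,q,w$ are unramified.

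Let $X$ be the component of $w^{-1}(\C^+)$ whose closure contains $(\infty,\infty)$. Then $\overline X$ is a compact bordered Riemann surface. The maps $p,q,w$ send $X$ into $\C^+$ and $\partial X$ into $\Rh$.

Let $\pi\colon\C^+\to X$ be a universal covering, with covering group $\Gamma$. We use the following form of the uniformization theorem for compact surfaces with nonempty border; see \cite[Chapter IV]{Le87}. The limit set $\Lambda$ of $\Gamma$ is closed and nowhere dense in $\Rh$, possibly empty. The map $\pi$ extends to a covering $(\C^+\cup\Rh)\setminus\Lambda\to\overline X$ that is locally conformal up to the border.

Choose $\pi$ so that $\infty\notin\Lambda$ and $\pi(\infty)=(\infty,\infty)$, and put
\[
A=p\circ\pi,\qquad B=q\circ\pi,\qquad W=w\circ\pi=F_\mu\circ A=F_\nu\circ B .
\]
These are $\Gamma$-invariant self-maps of $\C^+$, regular at every point of $\Rh\setminus\Lambda$. They have simple poles at $\infty$ with the same positive leading coefficient. After composing $\pi$ with a dilation, this coefficient is $1$, so that $A,B,W\in\G_+$. The description of the ramification shows that $W'/(A'B')$ has neither zeros nor poles in $\C^+$.

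Consequently $\chi=u_W-u_A-u_B$ is smooth on $\C^+$. It is $\Gamma$-invariant and tends to $0$ on $\Rh\setminus\Lambda$. So it defines a continuous function on $\overline X$ that vanishes on $\partial X$. On $\{\chi<0\}$, away from the isolated zeros of $W'$,
\[
y^2\Delta\chi=h(u_W)-h(u_A)-h(u_B)\leq h(u_A+u_B)-h(u_A)-h(u_B)\leq0 .
\]
The minimum principle on $\overline X$ now gives
\begin{equation}\label{super}
u_W\geq u_A+u_B .
\end{equation}

\medskip
\emph{Step 3: the function $R=\frac16\big(S(W)-S(A)-S(B)\big)$ belongs to $\K_4$.} At a point of $\C^+$ where $F_\nu'\circ B\neq0$, we have $A'\neq0$, and so $6R=B^*S(F_\nu)-S(A)$ is analytic there. At the remaining points $F_\mu'\circ A\neq0$, and the symmetric argument applies. Thus $R$ is analytic in $\C^+$. It is also analytic on $\Rh\setminus\Lambda$, and it is $O(z^{-4})$ at $\infty$.

We have $(R\circ\gamma)(\gamma')^2=R$ for $\gamma\in\Gamma$. Hence $y^2|R|$ defines a continuous function on $\overline X$, and so it is bounded. Therefore $|R(z)|\leq K\min\{y^{-2},y^{-4}\}$ on $\C^+$. By dominated convergence, the function
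\[
V(z)=-3i\int_0^\infty t^2R(z+it)\,dt
\]
is analytic in $\C^+$ and continuous on $\C^+\cup\R$. For large $|z|$ we can integrate term by term. This shows that $V$ is given near $\infty$ by a convergent real series, that $V=O(1/z)$, and that $V'''=-6R$.

Let $\xi\in\R\setminus\Lambda$ be such that $W'$ has no zero on $\xi+i(0,\infty)$. Such points are dense in $\R$. Put $M(z)=\xi-1/z$. The maps $A\circ M$, $B\circ M$ and $W\circ M$ are admissible, and by Step 2 they satisfy the hypotheses of Proposition \ref{key}. Since $S(H\circ M)(iy)=y^{-4}S(H)(\xi+i/y)$, the substitution $t=1/y$ gives
\[
-2\im V(\xi)=6\int_0^\infty t^2\re R(\xi+it)\,dt=I(W\circ M)-I(A\circ M)-I(B\circ M)\geq0 .
\]
By continuity, $\im V\leq0$ on $\R$. By the maximum principle, $\im V\leq0$ on $\C^+$. Lemma \ref{crit}, applied to $z-V(z)$, shows that $V\in\K_1$. Hence $R=-V'''/6\in\K_4$.

\medskip
\emph{Step 4: conclusion.} Let $T\in\G$ be determined by $C_T=R$ and $b_1(T)=m_1(\mu)+m_1(\nu)-b_1(W)$. By Lemma \ref{ID}, $T\in\G_+$.

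For every $F\in\G$, the chain rule applied to $F^{-1}\circ F$ gives $F^*C_F=\frac16S(F)$. Hence
\[
W^*C_\mu=\tfrac16A^*S(F_\mu)=\tfrac16\big(S(W)-S(A)\big),\qquad W^*C_\nu=\tfrac16\big(S(W)-S(B)\big).
\]
It follows that $W^*(C_\mu+C_\nu-C_W)=R$. By \eqref{cocycle},
\[
C_{W\circ T}=C_W+(W^{-1})^*R=C_\mu+C_\nu .
\]
Therefore $F_\mu\boxplus_4F_\nu=W\circ T$, and $\A_{F_\mu}(F_\nu)=A\circ T\in\G_+$. This completes the proof of Theorem \ref{thm1}. \qed

\section{The main results: Classification}\label{sec4}

\subsection{Structure constants}

We call a coordinate system $c$ on $\G$ a \emph{cocycle} if there are linear maps $L_F$ such that
\begin{equation}\label{Lf}
c(F\circ H)=c(F)+L_F\,c(H),\qquad F,H\in\G .
\end{equation}
Associativity of composition then gives $L_{F\circ H}=L_FL_H$. So $F\cdot x=c(F)+L_Fx$ is an affine action of $\G$ on $\R^{\mathbb N}$. The $(n,j)$ entry of $L_F$ is a homogeneous polynomial of degree $n-j$ in the coefficients of $F$.

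Let $e_1,e_2,\dots$ be the unit vectors, and let $E_i^t(z)=z-tz^{1-i}$. Then $\frac d{dt}\big|_0c(E_i^t)=e_i$. By homogeneity there are numbers $f_{ij}$, the \emph{structure constants} of $c$, such that
\[
\frac d{dt}\Big|_0L_{E_i^t}^{-1}\,e_j=f_{ij}\,e_{i+j}.
\]
Keeping only $b_1,\dots,b_n$ turns $\G$ into a connected Lie group. An affine action of such a group is determined by its differential, and $c(F)=F\cdot0$. Hence \emph{the structure constants determine the cocycle.}

The coefficient of $st$ in $E_i^s\circ E_j^t$ is $-(i-1)z^{1-i-j}$. So the tangent vectors $\varepsilon_i$ of the curves $E_i^t$ satisfy $[\varepsilon_i,\varepsilon_j]=(i-j)\varepsilon_{i+j}$. The differential of the action preserves brackets. Its translation part and its linear part give, respectively,
\begin{align}
f_{ij}-f_{ji}&=j-i,\label{tors}\\
f_{jk}f_{i,j+k}-f_{ik}f_{j,i+k}&=(j-i)f_{i+j,k}.\label{flat}
\end{align}

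\begin{example}\label{lambda}
For $\lambda\in\R$ define a coordinate system $c^\lambda$ by $c_1^\lambda=b_1$ and
\[
\sum_{n\geq2}(n-1)\,c^\lambda_n(F)\,z^{-n}=\frac{1-((F^{-1})'(z))^\lambda}{\lambda}.
\]
For $\lambda=0$ the right-hand side means $-\log(F^{-1})'(z)$. By the chain rule, $c^\lambda$ is a cocycle. The map $L_F^{-1}$ fixes $e_1$ and acts on the series on the left by $D\mapsto(D\circ F)(F')^\lambda$. Hence
\begin{equation}\label{flambda}
f_{ij}=\big(j+\lambda(i-1)\big)\frac{j-1}{i+j-1}.
\end{equation}
Adding the coordinates $c^\lambda$ gives $\boxplus_1$ when $\lambda=1$, and $\boxplus_2$ when $\lambda=0$.
\end{example}

\begin{example}\label{schw}
By \eqref{cocycle}, the coordinate system $(\kappa_n)$ for $d=4$ is a cocycle, and $L_F^{-1}$ acts by $F^*$. Its structure constants are
\begin{equation}\label{fschw}
f_{ij}=(j+2i)\frac{j^3-j}{(i+j)^3-(i+j)}.
\end{equation}
\end{example}

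\begin{proposition}\label{alg}
Let $c$ be a cocycle with $f_{i1}=0$ for all $i$ and with $f_{42}\geq0$. Then $c$ is one of the cocycles in Examples \ref{lambda} and \ref{schw}.
\end{proposition}

\begin{proof}
By \eqref{tors}, $f_{1k}=k-1$, and $\varphi_{jk}=f_{jk}-(k-1)$ is symmetric in $j$ and $k$. Equation \eqref{flat} with $i=1$ becomes
\begin{equation}\label{pascal}
(j+k-1)\varphi_{jk}=(k-1)\varphi_{j,k+1}+(j-1)\varphi_{j+1,k}.
\end{equation}
Put $\varphi_{22}=2t$, $\varphi_{24}=r$ and $\varphi_{26}=s$. From \eqref{pascal} and symmetry we find successively
\begin{align*}
\varphi_{23}&=3t,&\varphi_{33}&=12t-2r,&\varphi_{34}&=15t-\tfrac52r,\\
\varphi_{25}&=\tfrac52r-5t,&\varphi_{35}&=15r-30t-4s,&\varphi_{44}&=90t-30r+6s,\\
\varphi_{45}&=105t-35r+7s,&4\varphi_{36}&=175r-420t-42s,&4\varphi_{27}&=84t-35r+14s.
\end{align*}
We now use \eqref{flat} with $(i,j)=(2,3)$, that is,
\begin{equation}\label{23k}
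f_{3k}f_{2,k+3}-f_{2k}f_{3,k+2}=f_{5k}.
\end{equation}
For $k=2$ it reads
\[
(1+5t)(5r-18t)=0 .
\]
Suppose that $t=-1/5$. Then the cases $k=3$ and $k=4$ read
\[
(23-5r)s=5(12+23r),\qquad 14(14+r)s=175r^2+1014r+480 .
\]
Eliminating $s$ gives
\[
(25r+18)(7r+5)(5r+8)=0 .
\]
The root $r=-8/5$ is excluded, because $1+r=f_{42}\geq0$. The root $r=-18/25$ satisfies $5r=18t$.

Thus either $5r=18t$ or $(t,r)=(-1/5,-5/7)$. In the first case, let $\tilde f$ be given by \eqref{flambda} with $\lambda=1+6t$. Then $\tilde f_{42}=(2+3\lambda)/5=1+r$, so $\lambda\geq-2/3$. In the second case, let $\tilde f$ be given by \eqref{fschw}. In both cases $\tilde f$ has the same parameters $t,r$ as $f$, and $\tilde f_{2k},\tilde f_{3k}>0$ for $k\geq2$. In particular, $f_{ij}=\tilde f_{ij}$ if $i+j\leq7$, and also if $i=1$ or $j=1$.

Let $N\geq8$, and assume that $f_{ij}=\tilde f_{ij}$ for $i+j<N$. Put $\eta_j=f_{j,N-j}-\tilde f_{j,N-j}$. By \eqref{pascal}, $(N-j-2)\eta_j+(j-1)\eta_{j+1}=0$ for $2\leq j\leq N-3$. Hence
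\[
\eta_j=(-1)^j\binom{N-4}{j-2}\eta_2,\qquad 2\leq j\leq N-2 .
\]
Subtracting the equations \eqref{23k} for $f$ and $\tilde f$, with $k=N-5$, we obtain
\[
\left(\tilde f_{3k}+(N-4)\tilde f_{2k}+\binom{N-4}3\right)\eta_2=0 .
\]
The first factor is positive, so all the $\eta_j$ vanish. By induction, $f=\tilde f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

The three operations satisfy Definition \ref{def} by Section \ref{cocycles} and Theorem \ref{thm1}. For centered measures, a short expansion gives $\kappa_4=m_4-\alpha_dm_2^2$ with
\[
\alpha_1=2,\qquad\alpha_2=\tfrac{11}6,\qquad\alpha_4=\tfrac95 .
\]
So they are distinct. Conversely, let $\star$ satisfy Definition \ref{def}.

\medskip
\emph{Step 1: $\star$ is addition in a cocycle.} For every $n$, the set of vectors $(b_1,\dots,b_n)$ of elements of $\G_+$ has nonempty interior in $\R^n$. By (S2), the operation $\star$ and the maps $\A_F(H)=F^{-1}\circ(F\star H)$ extend polynomially to $\G$. All polynomial identities that hold on $\G_+$ remain true on $\G$.

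Since $\delta_0$ is neutral, $b_n(F\star H)-b_n(F)-b_n(H)$ is a sum of monomials, each containing coefficients of both $F$ and $H$. By induction on $n$, the number $b_n(F^{\star N})$ is a polynomial in $N$ without constant term. Following Hasebe and Saigo \cite{HS11}, let $c_n(F)$ be its coefficient of $N$. Then $c$ is a coordinate system. In the identity $(F\star H)^{\star N}=F^{\star N}\star H^{\star N}$, the mixed monomials are divisible by $N^2$. Hence
\[
c(F\star H)=c(F)+c(H).
\]
By (S4), the polynomial bijection $\A_F$ is additive in the coordinates $c$, and so it is linear. Denote its inverse by $L_F$. Then \eqref{Lf} holds, so $c$ is a cocycle.

\medskip
\emph{Step 2: $f_{i1}=0$.} By (S1), $c_n(\delta_a)=a^nc_n(\delta_1)$ is additive in $a$. Therefore $c(\delta_a)=ae_1$. In particular $c_2=b_2$, so the variance is additive under $\star$. Now
\[
\A_\sigma(\delta_1)\star\A_\sigma(\delta_{-1})=\A_\sigma(\delta_0)=\delta_0
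\]
shows that the probability measure $\A_\sigma(\delta_1)$ has variance $0$. Its mean is $1$, so it equals $\delta_1$. Hence $L_Fe_1=e_1$ on $\G_+$, and thus on $\G$. This gives $f_{i1}=0$.

\medskip
\emph{Step 3: $f_{42}\geq0$.} For $\varepsilon>0$ we have $E_2^\varepsilon(z)=z-\varepsilon/z\in\G_+$ and $c(E_2^\varepsilon)=\varepsilon e_2+O(\varepsilon^2)$. For $\sigma\in\Pc$, let $M_n(\sigma)$ be the coordinate of $L_\sigma^{-1}e_2$ with index $n+2$. Then
\[
b_{n+2}\big(\A_\sigma(E_2^\varepsilon)\big)=\varepsilon M_n(\sigma)+O(\varepsilon^2).
\]
By (S3) and Lemma \ref{crit},
\begin{equation}\label{psd}
(M_{i+j}(\sigma))_{i,j\geq0}\ \text{ is positive semidefinite.}
\end{equation}
In particular, $M_4(\sigma)\geq0$. Take $F_\sigma(z)=z-z/(z^2-a)$ with $a>0$, so that $(b_1,b_2,b_3,b_4)=(0,1,0,a)$. Then $M_4(\sigma)=f_{42}a+\text{const}$. Letting $a\to\infty$ gives $f_{42}\geq0$.

\medskip
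\emph{Step 4: the values of $\lambda$.} By Proposition \ref{alg}, either $\star=\boxplus_4$ or $c=c^\lambda$ for some $\lambda$. In the second case take $F_\sigma(z)=z-1/z$. By Example \ref{lambda},
\[
\sum_{n\geq0}(n+1)M_n(\sigma)z^{-n-2}=\frac{F_\sigma'(z)^\lambda}{F_\sigma(z)^2}=\frac{(1+z^{-2})^\lambda}{z^2(1-z^{-2})^2}.
\]
This series is convergent. By \eqref{psd} it belongs to $\K_2$, so it extends analytically to $z=i$. This forces $\lambda$ to be a nonnegative integer. Moreover, $M_0=1$, $M_2=(\lambda+2)/3$ and $M_4=(\lambda^2+3\lambda+6)/10$. So \eqref{psd} gives
\[
0\leq M_0M_4-M_2^2=\frac{(1-\lambda)(14+\lambda)}{90}.
\]
Thus $\lambda=1$ or $\lambda=0$, which means that $\star=\boxplus_1$ or $\star=\boxplus_2$. \qed

\section{Examples and infinite divisibility}\label{sec5}

\subsection{Examples}

\begin{example}[Central limit laws]\label{gauss}
By Lemma \ref{ID} there is a centered $\gamma_d\in\Pc$ with $C^{(d)}_{\gamma_d}(z)=z^{-d}$. The law $\gamma_1$ is the semicircle law. Integrating $e^{-1/z^2}$ gives
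\[
F_{\gamma_2}^{-1}(z)=ze^{-1/z^2}+2\int_0^{1/z}e^{-t^2}dt .
\]
Let $\mathbf u_a$ be the uniform law on $[-a,a]$. Then $F_{\mathbf u_a}^{-1}(z)=a\coth(a/z)$. Since $S(\coth)=-2$, we get $C^{(4)}_{\mathbf u_a}(z)=\frac13a^2z^{-4}$. Therefore
\[
\gamma_4=\mathbf u_{\sqrt3},\qquad\mathbf u_a\boxplus_4\mathbf u_b=\mathbf u_{\sqrt{a^2+b^2}} .
\]
\end{example}

\begin{example}[Burgers equations]
Let $\mu\in\Pc$ and $\mu_t=\mu\boxplus_d\D_{\sqrt t}(\gamma_d)$. Write $F_{\mu_t}^*(z^{-d})=\int(z-x)^{-d}\rho_t(dx)$. By \eqref{pull}, $F_{\mu_{t+\varepsilon}}=F_{\mu_t}\circ(z-\varepsilon G_{\rho_t}+O(\varepsilon^2))$ coefficientwise. So, as series in $1/z$,
\[
\frac{\partial G_{\mu_t}}{\partial t}+G_{\rho_t}\frac{\partial G_{\mu_t}}{\partial z}=0 .
\]
For $d=1$ we have $\rho_t=\mu_t$, and this is the complex Burgers equation. For $d=2,4$, formula \eqref{beta} shows that $\rho_t$ is the law of $UX+(1-U)X'$. Here $X,X',U$ are classically independent, $X$ and $X'$ have law $\mu_t$, and $U$ has law $\beta_{d/2,d/2}$.
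\end{example}

Let $\mathbf b=\frac12(\delta_{-1}+\delta_1)$, so that $F_{\mathbf b}(z)=z-1/z$. For $t\geq0$, let $F_t\in\G$ be given by $b_1(F_t)=0$ and $C^{(d)}_{F_t}=tC^{(d)}_{\mathbf b}$. We say that $\mathbf b^{\boxplus_dt}$ \emph{exists} if $F_t\in\G_+$.

\begin{example}[Projective powers of the Bernoulli law]\label{bern4}
The power $\mathbf b^{\boxplus_4t}$ exists if and only if
\[
t\geq\frac43\qquad\text{or}\qquad t=\frac43\Big(1-\frac1{n^2}\Big)\ \text{ for an integer }n\geq1 .
\]
To see this, note that $C^{(4)}_{\mathbf b}(z)=(z^2+4)^{-2}$. The map $H(z)=2\cot(2/z)$ belongs to $\G_+$, and
\[
C_H^{(4)}(z)=\tfrac43(z^2+4)^{-2},\qquad (H^{-1})^*(z^{-4})=(z^2+4)^{-2}.
\]
By \eqref{cocycle} and Example \ref{gauss}, $F_t=H\circ F_{\mathbf u_a}$ with $a^2=3t-4$, where $\mathbf u_0=\delta_0$. So $F_t\in\G_+$ for $t\geq4/3$. For instance,
\[
F_{\mathbf b\boxplus_4\mathbf b}(z)=2\cot\left(\frac1{\sqrt2}\log\frac{z+\sqrt2}{z-\sqrt2}\right).
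\]
For $t<4/3$, the same identity of series holds with $a=2i\theta$, where $\theta=\sqrt{1-3t/4}$. It takes the form
\[
\frac{F_t(z)-2i}{F_t(z)+2i}=\left(\frac{z-2i\theta}{z+2i\theta}\right)^{1/\theta}.
\]
This defines an analytic self-map of $\C^+$ exactly when $1/\theta$ is an integer.
\end{example}

\begin{example}[Affine powers of the Bernoulli law]\label{bern2}
The power $\mathbf b^{\boxplus_2t}$ does not exist when $t>1$ is sufficiently close to $1$. Indeed, let $1<t<4/3$. We have $(F_t^{-1}\circ F_{\mathbf b})'=(F_{\mathbf b}')^{1-t}$. So for large $s$,
\begin{equation}\label{axis}
F_t(iy(s))=i\Big(s+\frac1s\Big),\qquad\text{where}\quad y(s)=s-\int_s^\infty\big((1-r^{-2})^{1-t}-1\big)\,dr .
\end{equation}
The function $y$ is increasing on $[1,\infty)$, and $y(1)>0$ when $t$ is close to $1$. Suppose that $F_t\in\G_+$ for such a $t$. Then \eqref{axis} holds for all $s>1$ by analytic continuation. As $s\downarrow1$, the difference $y(s)-y(1)$ is of order $(s-1)^{2-t}$, while $s+1/s-2$ is of order $(s-1)^2$. So $F_t-2i$ vanishes at $iy(1)$ to the order $2/(2-t)\in(2,3)$, which is impossible.
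\end{example}

\subsection{Proof of Theorem \ref{thm3}}

(1) If \eqref{LK} holds, then Lemma \ref{ID} provides, for every $N$, a measure with coordinates $\kappa_n(\mu)/N$. This is an $N$-th root of $\mu$. Conversely, suppose that for every $N$ we have $\mu=\mu_N^{\boxplus_dN}$ with $\mu_N\in\Pc$. Then $\kappa_n(\mu_N)=\kappa_n(\mu)/N$, and so $Nb_n(\mu_N)\to\kappa_n(\mu)$. By Lemma \ref{crit}, the matrix $(\kappa_{i+j+2}(\mu))_{i,j\geq0}$ is positive semidefinite. Since $C_\mu^{(d)}$ is convergent, $(\kappa_{n+2}(\mu))_{n\geq0}$ is the moment sequence of a compactly supported measure $\rho$. This is \eqref{LK}.

(2) The coordinate $\kappa_n$ of $\D_{1/\sqrt N}(\mu^{\boxplus_dN})$ is $N^{1-n/2}\kappa_n(\mu)$, which tends to $\kappa_n(\gamma_d)$. So all moments converge. Weak convergence follows because $\gamma_d$ has compact support. The law $\gamma_4$ was identified in Example \ref{gauss}.

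(3) Free convolution powers exist in $\Pc$ for all real exponents $t\geq1$ \cite{NS96}, and Boolean powers exist for all $t\geq0$ \cite{SW97}. So, in these two semigroups, the $p$-th power of every element has a $q$-th root whenever $p\geq q$. By Examples \ref{bern4} and \ref{bern2}, this fails for $\mathbf b$ in $(\Pc,\boxplus_d)$ when $p/q>1$ is close to $1$.

For classical convolution, every infinitely divisible element of $\Pc$ is a point mass, and so it is invertible. In $(\Pc,\boxplus_d)$ the law $\gamma_d$ is infinitely divisible. It is not invertible, because the variance is additive. \qed

\end{document}
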